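# Identifying Objects, Classes and Causal Dynamics from Raw Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-oriented causal dynamics models scale to large environments, but they must be told what the objects and classes are. This paper proves that raw observations determine this information. The obstacle is that instances of a class look alike. The rendering is therefore not injective, and the likelihood is a sum over all matchings of objects between two frames. We treat all exponential-family dynamics and a nonparametric family of energy-based dynamics, under the usual variability condition. Any object-oriented model that reproduces the transitions between unoccluded frames must have the true attributes, fields and classes. If no class has exactly two instances, it also has the true objects and, under a non-degeneracy condition, the true transition laws and causal graph. The competing model may have arbitrary continuous transition densities and any number of objects, and neither decoder needs an architectural restriction. For Gaussian noise of constant variance, where variability fails, we determine the remaining ambiguity and show that it does not grow with the number of objects.

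## 1 Introduction

Causal dynamics models predict each state variable of a reinforcement learning (RL) environment from its causes. Yu et al. (2024) made them scalable by working in an *object-oriented Markov decision process* (OOMDP), where objects of one class obey the same laws. Their object-oriented causal graph (OOCG) is shared among instances, so the number of edges to test depends only on the number of fields.

Their method takes the OOMDP representation as prior knowledge. They name its extraction from raw observations, with several classes and with the required symmetries, as an open problem. Before any learner can succeed, we must know whether that problem is well posed. Could two models with different objects, classes or causal graphs generate the same video?

Existing theory does not answer this question. Identifiability theorems for unstructured smooth decoders require the decoder to be injective. However, exchanging the states of two instances of a class changes no pixel (Mansouri et al., 2024). The observed transition density is then a product of permanents. Its logarithm is not a sum over latent variables, although this additivity is where the standard proofs begin. Theories of object discovery avoid the difficulty by building structure into the decoder.

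This work shows that the dynamics alone suffice. Our contributions are as follows.

1. **Objects and classes are identifiable** (Theorem 4.3). Their numbers need not be known. No intervention, sparsity penalty or object tracking is used, and occluded frames are simply ignored.
2. **The dynamics and the OOCG are identifiable** (Theorem 4.5). We must exclude classes with exactly two instances, and this exception is necessary.
3. **Indistinguishability helps** (Theorem 4.7). With constant-variance Gaussian noise and an injective decoder, any rotation of all attributes fits the data. With indistinguishable objects, only class-level rotations remain.

The main tool is a separation theorem (Theorem 4.6) that recovers additivity for each matching from the sum over all matchings. To our knowledge, these are the first identifiability results for indistinguishable objects under an unstructured smooth decoder. They concern exact distributions, and we give no sample bounds.

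## 2 Related Works

### 2.1 Object-Oriented Reinforcement Learning

Class-based descriptions of MDPs go back to Guestrin et al. (2003) and Diuk et al. (2008). Yu et al. (2024) combine them with causal discovery, and Ejaz & Bareinboim (2026) study causal inference across combinations of objects. In these works the objects are given. Wei & Lu (2026) learn interactions from unlabeled snapshots of particles, so tracking is absent but the particle coordinates are still observed.

### 2.2 Identifiable Representation Learning

Conditionally independent latent variables are identifiable when their distributions vary enough with an observed variable (Hyvärinen et al., 2019; Khemakhem et al., 2020). This principle underlies results for latent dynamics (Yao et al., 2022; Lachapelle et al., 2022; Liu et al., 2026), all with invertible decoders. Chen et al. (2024) allow non-invertible frames if a window of frames determines the latent state. That is impossible here, because no sequence of frames reveals the labels. Our variability condition, and the cross-derivative computation that uses it, are those of Hyvärinen et al. (2019).

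### 2.3 Identifiable Object-Centric Representations

Objects can be identified when the decoder is compositional or additive (Brady et al., 2023; Lachapelle et al., 2023). Kori et al. (2024), building on Kivva et al. (2022), use mixture priors and piecewise affine decoders. The closest work is that of Mansouri et al. (2024), who point out the failure of injectivity. They assume that objects occupy separate sets of pixels and use pairs of images related by sparse perturbations. We need neither assumption, and we also recover the classes and the causal graph.

## 3 Preliminaries

**Notations.** We write $s$ for the current state, $z$ for the next state and $a$ for the action. A tilde marks a competing model, whose states are written $w$. Permutations of coordinates are identified with their matrices.

### 3.1 Object-Oriented Markov Decision Process

There are classes $C_1,\dots,C_K$. Class $C_k$ has $N_k\ge1$ instances and a finite nonempty set $F_k$ of fields. Each field $f$ takes values in an open interval $I_f$. An *attribute* $\alpha=(k,i,f)$ is field $f$ of the $i$-th instance of $C_k$, and we put $I_\alpha=I_f$. Let $A$ be the set of attributes, $n=|A|$, and $m=\sum_k|F_k|$. The state space is $S=\prod_\alpha I_\alpha$.

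The *relabeling group* $G=\prod_k\mathrm{Sym}(N_k)$ permutes the instances within each class. It acts on $A$, and on states by $(\pi s)_{\pi\alpha}=s_\alpha$. The action $a$ is an observed tuple of commands, such as a click position, and is unaffected by relabeling.

**Definition 3.1.** An *OOMDP* has transition density
$$p(z\mid s,a)=\prod_{\alpha\in A}p_\alpha(z_\alpha\mid s,a),\qquad p_{\pi\alpha}(\cdot\mid\pi s,a)=p_\alpha(\cdot\mid s,a)\quad(\pi\in G),\tag{1}$$
where each $p_\alpha(t\mid s,a)$ is a positive probability density on $I_\alpha$, continuous in $(t,s)$.

The two conditions in Eq. 1 express the independent transitions and the result and causation symmetries of Yu et al. (2024). They put no constraint on how attributes of single-instance classes are grouped. We therefore merge all such classes into one *background* class.

### 3.2 Raw Observations

Let $\mathcal X$ be a $C^2$ manifold of *clear frames*, for example the images without occlusion. Let $\Omega\subseteq S$ be the set of all states whose frame is clear. Nothing is assumed about the frames of other states.

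**Definition 3.2.** A *rendered OOMDP* is an OOMDP together with an open $G$-invariant set $\Omega\subseteq S$ and a surjective $C^2$ local diffeomorphism $g:\Omega\to\mathcal X$ such that:

1. *(Indistinguishability)* $g(s)=g(\bar s)$ if and only if $\bar s\in Gs$. In a clear state, no two instances of a class agree in all fields.
2. *(Mobility)* For each $\alpha\in A$ and $t\in I_\alpha$, the slice $\{s\in\Omega:s_\alpha=t\}$ is nonempty and connected.

Mobility implies that $\Omega$ is connected, since the projection to $I_\alpha$ is open and surjective with connected fibers. It holds for the set of all *collision-free* states, where no two instances of a class coincide, provided that each class with several instances has at least two fields.

**Example 3.3.** Three marines and five zerglings move in the plane, each with a position and a health value. They are drawn as discs, and a frame is clear when no discs overlap. Mobility holds. Each clear frame comes from $3!\,5!=720$ states.

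The learner sees only the kernel
$$P(B\mid g(s),a)=\int_{g^{-1}(B)}p(z\mid s,a)\,dz,\qquad s\in\Omega,\ B\subseteq\mathcal X\text{ Borel},$$
which is well defined by Eq. 1.

**Definition 3.4.** Two rendered OOMDPs $\mathcal M,\tilde{\mathcal M}$ with the same clear frames and actions are *observationally equivalent* if they have the same kernel $P$.

The *causal graph* has an edge from an attribute or action variable to $\alpha'$ if changing that variable alone, within clear states, can change $p_{\alpha'}$. By Eq. 1 the graph is invariant under $G$, so it is an OOCG, with the action variables attached to the background. If $\Omega$ is dense in $S$, continuity shows that the restriction to clear states loses no edge.

## 4 Method

Suppose that $\mathcal M$ and $\tilde{\mathcal M}$ are observationally equivalent. Near any pair of states with the same frame, the equation $g(z)=\tilde g(w)$ defines a $C^2$ diffeomorphism $w\mapsto z(w)$ on a small open box. Computing the density of $P$ in the coordinates $w$ in both models gives
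$$\left|\det\frac{\partial z}{\partial w}\right|\sum_{\pi\in G}p(\pi z(w)\mid s,a)=\sum_{\sigma\in\tilde G}\tilde p(\sigma w\mid\tilde s,a)\tag{2}$$
whenever $g(s)=\tilde g(\tilde s)$. Both sides are continuous, so Eq. 2 holds at every point of the box.

All assumptions below concern the true model $\mathcal M$. The competitor only has to be a rendered OOMDP.

### 4.1 Identifying Objects and Classes

**Assumption 4.1 (Energies).** We have $p_\alpha(t\mid s,a)=e^{E_\alpha(s,a,t)}/Z_\alpha(s,a)$, where one of the following holds for all $\alpha$.

- **(a)** $E_\alpha=\langle\theta_\alpha(s,a),T_\alpha(t)\rangle+\kappa_\alpha(t)$. Here $\theta_\alpha$ is finite-dimensional and continuous in $s$, and $T_\alpha,\kappa_\alpha$ are $C^2$.
- **(b)** $E_\alpha$ is $C^2$ in $t$. For each $(a,t)$, the map $s\mapsto E_\alpha(s,a,t)$ extends to an entire function on $\mathbb C^n$.

Case (a) includes the Gaussian predictors of Yu et al. (2024), with arbitrary continuous networks for the means and variances. Case (b) is nonparametric. It includes energies computed by feed-forward networks with sine, GELU or polynomial activations.

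Put $\ell_\alpha=\log p_\alpha$ and
$$v(z\mid s,a)=\big(\partial_t\ell_\alpha(z_\alpha\mid s,a),\ \partial_t^2\ell_\alpha(z_\alpha\mid s,a)\big)_{\alpha\in A}\in\mathbb R^{2n}.$$

**Assumption 4.2 (Variability).** For a dense set of $z\in\Omega$, the vectors $v(z\mid s,a)-v(z\mid\bar s,a)$, over all $s,\bar s\in\Omega$ and all $a$, span $\mathbb R^{2n}$.

Our first result follows, with proof in Appendix C.2.

**Theorem 4.3 (Identifiability of the representation).** *Let $\mathcal M$ satisfy Assumptions 4.1 and 4.2, and let $\tilde{\mathcal M}$ be observationally equivalent to it. Then there are a bijection $\beta:A\to\tilde A$ and $C^2$ diffeomorphisms $\varphi_f$, one for each field, such that the map*
$$h(s)_{\beta\alpha}=\varphi_f(s_\alpha),\qquad\alpha=(k,i,f),$$
*sends $\Omega$ onto $\tilde\Omega$ and satisfies $g=\tilde g\circ h$. Moreover:*

1. *$\beta G\beta^{-1}=\tilde G$;*
2. *$\beta$ maps fields to fields, and classes to classes with the same number of instances;*
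3. *in every class with $N_k\ne2$, $\beta$ maps objects to objects.*

Thus a model that fits the data cannot merge two classes, split a class, or mix attributes of different objects. In particular, if some $N_k\ge2$, no model in Definition 3.2 with an injective decoder fits the data.

### 4.2 Identifying the Object-Oriented Causal Graph

Even with the objects known, the data do not say which object in one frame became which object in the next. Let $p_{k,i}=\prod_{f\in F_k}p_{(k,i,f)}$ be the next-state density of an object. Let $\Omega_a$ be the set of $s\in\Omega$ such that, for each $k$, the densities $p_{k,1},\dots,p_{k,N_k}$ given $(s,a)$ are linearly independent on every nonempty open set.

**Assumption 4.4 (Distinct laws).** For each $a$, the set $\Omega_a$ is connected and dense in $\Omega$.

For Gaussian predictors, $s\in\Omega_a$ just means that no two instances of a class have the same next-state law. The next theorem is proved in Appendix C.3.

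**Theorem 4.5 (Identifiability of the dynamics).** *In Theorem 4.3, suppose also that Assumption 4.4 holds and that no class has exactly two instances. Then*
$$p_\alpha(t\mid s,a)=\tilde p_{\beta\alpha}\big(\varphi_f(t)\mid h(s),a\big)\,|\varphi_f'(t)|$$
*for all $\alpha=(k,i,f)$, $t\in I_f$, $s\in\Omega$ and $a$. Consequently, $\beta$ is an isomorphism between the two OOCGs, and it preserves the distinction between local and global edges.*

### 4.3 Separating the Matchings

The right side of Eq. 2 is a sum of $|\tilde G|$ products of univariate functions. This fact alone restores additivity for each term on the left, as we prove in Appendix B.

**Theorem 4.6 (Separation).** *Let $\mathcal M$ satisfy Assumption 4.1. Let $z(w)$ be a $C^2$ map from an open box into $S$, and let $J(w)$ be any positive function. Suppose there is an $r$ such that, for every $s\in\Omega$ and $a$,*
$$J(w)\sum_{\pi\in G}p(\pi z(w)\mid s,a)$$
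*is a sum of $r$ products of univariate functions of the coordinates of $w$. Then, for all $s,\bar s\in\Omega$, all $a$ and all coordinates $b\ne c$,*
$$\frac{\partial^2}{\partial w_b\,\partial w_c}\log\frac{p(z(w)\mid s,a)}{p(z(w)\mid\bar s,a)}=0 .$$

The idea is to evaluate the sum on an $(r+1)\times(r+1)$ grid in two coordinates. The resulting determinant vanishes for every $s$. If a mixed derivative were nonzero, then on a generic grid the diagonal of this determinant would contribute exponentials that nothing else can cancel.

### 4.4 Releasing the Variability Assumption

Assumption 4.2 fails for Gaussian noise of constant variance. After rescaling each field, such dynamics take the form
$$I_f=\mathbb R,\qquad p(\cdot\mid s,a)=\mathcal N(\mu(s,a),\mathrm{Id}).\tag{3}$$
If the decoder is injective, rotating the whole state gives another model with independent transitions. Indistinguishable objects remove most of this freedom, as we prove in Appendix D.

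**Theorem 4.7 (Constant variance).** *Let $\mathcal M$ satisfy Eq. 3, and suppose that the differences $\mu(s,a)-\mu(\bar s,a)$, for $s,\bar s\in\Omega$ and all $a$, span $\mathbb R^n$. Let $\tilde{\mathcal M}$ be observationally equivalent to $\mathcal M$. Then the two models have the same classes, with the same numbers of instances and fields. After renumbering,*
$$\tilde g(w)=g(Q\psi(w)),$$
*where $\psi$ applies one increasing $C^2$ function per field, and $Q$ is an orthogonal matrix that commutes with $G$.*

*These matrices form the group $O(m)\times\prod_{k:N_k\ge2}O(|F_k|)$. The first factor acts on the class means, weighted by $\sqrt{N_k}$. The factor for $C_k$ acts identically on each instance's deviation from the class mean. If $\Omega$ is the set of all collision-free states, every such $Q$ occurs.*

So each object is recovered up to a rotation of its fields and a shift, both common to its class. The ambiguity group is $O(n)$ for an injective decoder, but here it depends only on the fields.

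## 5 Examples

### 5.1 Gaussian Predictors

Symmetry reduces Assumption 4.2 to conditions whose size does not depend on the number of objects. For Gaussian predictors, let $\theta_\alpha=(\mu_\alpha/\sigma_\alpha^2,\,-1/(2\sigma_\alpha^2))$, and let $\theta_{k,i}\in\mathbb R^{2|F_k|}$ collect these parameters for one object.

**Proposition 5.1.** *Assumption 4.2 holds if, for some action, as $s$ ranges over $\Omega$:*

1. *for each class with $N_k\ge2$, the vectors $\theta_{k,1}-\theta_{k,2}$ span $\mathbb R^{2|F_k|}$;*
2. *the class sums $(\sum_i\theta_{k,i})_k$ affinely span $\mathbb R^{2m}$.*

*Proof.* The span $V$ of the differences $\theta(s,a)-\theta(\bar s,a)$ is $G$-invariant. If $\bar s$ arises from $s$ by exchanging instances 1 and 2 of $C_k$, the difference is $\pm(\theta_{k,1}-\theta_{k,2})$ on these two objects and zero elsewhere. By condition 1 and invariance, $V$ contains every vector with zero class sums. By condition 2, $V=\mathbb R^{2n}$. Finally, $v(z\mid s,a)$ is an invertible linear image of $\theta(s,a)$. ∎

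For a concrete case, take $\sigma_\alpha^{-2}=1+s_\alpha^2$ and $\mu=s+\varepsilon\,\delta(s,a)$. Here $\delta$ is any equivariant interaction that is Lipschitz in $s$, uniformly in $a$. At $\varepsilon=0$, the functions $1$, $s_\alpha+s_\alpha^3$ and $s_\alpha^2$ ($\alpha\in A$) are linearly independent, so Assumption 4.2 holds. Finitely many states witness this, so it persists for small $\varepsilon$.

Equivariance also gives $|\delta_{k,i}-\delta_{k,j}|\le\sqrt2\,\mathrm{Lip}(\delta)\,|s_{k,i}-s_{k,j}|$. For small $\varepsilon$, distinct objects therefore have distinct means, and $\Omega_a=\Omega$. All our assumptions hold.

### 5.2 Classes with Two Instances

Consider one class with two instances and two fields $U,V$, with all collision-free states clear. Regroup the attributes as $(U_1,V_2)$ and $(U_2,V_1)$. The regrouping commutes with the exchange of the two objects and preserves $\Omega$. It therefore defines an observationally equivalent rendered OOMDP.

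The objects of this model are different, and every local edge between $U$ and $V$ becomes global. Hence the exception $N_k=2$ in Theorems 4.3 and 4.5 cannot be removed.

### 5.3 Discussion on Results

The two parts of Eq. 1 play different roles. Independent transitions identify the attributes near each frame. Symmetry then groups them: moving two instances around each other returns to the same frame with their attributes exchanged, and attributes that are always exchanged together form an object. Symmetry also resolves tracking. A consistent mismatching of objects between frames would have to commute with every relabeling, which is impossible with three or more instances.

## 6 Conclusion

We have shown that the OOMDP representation and its causal graph are determined by raw transitions under the stated assumptions, even though instances of a class cannot be told apart. The prior knowledge required by object-oriented causal dynamics models is therefore recoverable in principle. Efficient estimation is the natural next problem.

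## Impact Statement

This paper is theoretical. It clarifies when the objects and causal relations reported by a world model are properties of the environment.

## References

Ax, J. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

Borel, É. Sur les zéros des fonctions entières. *Acta Mathematica*, 20:357–396, 1897.

Brady, J., Zimmermann, R. S., Sharma, Y., Schölkopf, B., von Kügelgen, J., and Brendel, W. Provably learning object-centric representations. *ICML*, 2023.

Chen, G., et al. CaRiNG: Learning temporal causal representation under non-invertible generation process. *ICML*, 2024.

Diuk, C., Cohen, A., and Littman, M. L. An object-oriented representation for efficient reinforcement learning. *ICML*, 2008.

Ejaz, A. and Bareinboim, E. Relational structural causal models. arXiv:2606.14892, 2026.

Guestrin, C., Koller, D., Gearhart, C., and Kanodia, N. Generalizing plans to new environments in relational MDPs. *IJCAI*, 2003.

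Hyvärinen, A., Sasaki, H., and Turner, R. E. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

Khemakhem, I., Kingma, D. P., Monti, R. P., and Hyvärinen, A. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.

Kori, A., Locatello, F., Santhirasekaram, A., Toni, F., Glocker, B., and De Sousa Ribeiro, F. Identifiable object-centric representation learning via probabilistic slot attention. *NeurIPS*, 2024.

Lachapelle, S., et al. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*, 2022.

Lachapelle, S., Mahajan, D., Mitliagkas, I., and Lacoste-Julien, S. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

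Leinaas, J. M. and Myrheim, J. On the theory of identical particles. *Il Nuovo Cimento B*, 37:1–23, 1977.

Liu, Y., Huang, Z., and Shi, J. Q. I act therefore I am: When is JEPA's action-conditioning enough to learn causal mechanisms? arXiv:2609.31161, 2026.

Mansouri, A., Hartford, J., Zhang, Y., and Bengio, Y. Object-centric architectures enable efficient causal representation learning. *ICLR*, 2024.

Marcus, M. and May, F. C. The permanent function. *Canadian Journal of Mathematics*, 14:177–189, 1962.

Wei, V. and Lu, F. Learning interacting particle systems from unlabeled data. arXiv:2604.02581, 2026.

Yao, W., Chen, G., and Zhang, K. Temporally disentangled representation learning. *NeurIPS*, 2022.

Yu, Z., Ruan, J., and Xing, D. Learning causal dynamics models in object-oriented environments. *ICML*, 2024. arXiv:2405.12615.

Zilber, B. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic*, 132:67–95, 2005.

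## A Basics of Exponential Sums

We use two classical theorems.

**Theorem A.1 (Borel, 1897).** *If $\lambda_1,\dots,\lambda_d$ are entire functions on $\mathbb C$ whose pairwise differences are non-constant, then $e^{\lambda_1},\dots,e^{\lambda_d}$ are linearly independent over $\mathbb C$.*

**Theorem A.2 (Ax, 1971).** *Let $\lambda_1,\dots,\lambda_d$ be real-analytic functions on a connected real-analytic manifold that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(\lambda_1,\dots,\lambda_d,e^{\lambda_1},\dots,e^{\lambda_d})$ has transcendence degree at least $d$ over $\mathbb R$.*

Ax proves a stronger bound for formal power series. The form above follows by taking Taylor series at a point. We also need a standard fact about zero sets.

**Lemma A.3.** *The common zero set of any family of real-analytic functions on a connected real-analytic manifold is a countable union of connected real-analytic submanifolds.*

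*Proof.* We use induction on the dimension. The claim is clear in dimension zero, and when all the functions vanish identically. Otherwise choose $f\not\equiv0$ in the family and a countable atlas. Every zero of $f$ has finite order, so it lies in a set $\{\partial^\gamma f=0,\ \nabla\partial^\gamma f\ne0\}$ for some chart and multi-index $\gamma$. These are countably many analytic hypersurfaces, each with countably many components. Apply the induction hypothesis to the family restricted to each component. ∎

**Definition A.4.** Let $\Lambda$ be a $\mathbb Q$-vector space of real functions on a set $U$, containing the constants. We call $\Lambda$ *split* if it has a subspace $\Lambda_0$, containing the constants and countable modulo constants, with the following property. Whenever a finite sum $\sum_j c_je^{\lambda_j}$ with $c_j\in\mathbb R$ and $\lambda_j\in\Lambda$ vanishes on $U$, so does the subsum with exponents in any one coset of $\Lambda_0$.

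**Lemma A.5.** *The following spaces are split:*

1. *the real functions on an open set $U\subseteq\mathbb R^n$ that extend to entire functions;*
2. *the affine functions on $\mathbb R^D$, restricted to a connected real-analytic submanifold $U$.*

*Proof.* (1) Let $\Lambda_0$ be the constants. Given a vanishing sum, merge the terms whose exponents differ by constants. The identity extends to $\mathbb C^n$. Restrict it to a complex line on which all the remaining differences of exponents are non-constant; a generic line will do. By Theorem A.1, every merged coefficient is zero.

(2) We use the standard device of minimizing a predimension (see Zilber, 2005). Consider subspaces $W\subseteq\Lambda$ that contain the constants and have finite dimension $d(W)$ modulo constants. Let $\mathbb F(W)$ be the field generated by all $e^\lambda$ with $\lambda\in W$, and let $t(W)$ be its transcendence degree over $\mathbb R$.

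The affine functions generate a field of transcendence degree at most $D$. Hence Theorem A.2 gives $t(W)-d(W)\ge-D$. Choose $\Lambda_0$ to minimize the integer $t(W)-d(W)$.

Given a vanishing sum, choose $\mu_1,\dots,\mu_q$ that form a $\mathbb Z$-basis of the group generated by its exponents in $\Lambda/\Lambda_0$. Put $W=\Lambda_0+\sum_i\mathbb Q\mu_i$. Minimality gives $t(W)-t(\Lambda_0)\ge q$. Since $\mathbb F(W)$ is algebraic over $\mathbb F(\Lambda_0)(e^{\mu_1},\dots,e^{\mu_q})$, the functions $e^{\mu_i}$ are algebraically independent over $\mathbb F(\Lambda_0)$.

The sum is a Laurent polynomial in these functions with coefficients in $\mathbb F(\Lambda_0)$, so each coefficient vanishes. Its monomials correspond exactly to the cosets of $\Lambda_0$. ∎

## B The Theory of Separation

We say that a function $\Phi(x,y)$ has *rank at most $r$* if every $(r+1)\times(r+1)$ matrix $[\Phi(x_i,y_l)]$ is singular. A sum of $r$ products of univariate functions has this property.

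**Lemma B.1.** *Let $\Lambda$ be a split space on $U$, and let $R$ be an open rectangle. For finitely many indices $j$, let $c_j:R\to(0,\infty)$ be arbitrary. Let $L_j(u;x,y)$ be $C^2$ in $(x,y)$, with $L_j(\cdot\,;x,y)\in\Lambda$ for every $(x,y)$. Suppose that*
$$\Phi(u;x,y)=\sum_jc_j(x,y)\,e^{L_j(u;x,y)}$$
*has rank at most $r$ for every $u\in U$. Then each $\partial_x\partial_yL_j(u;x,y)$ is independent of $u$.*

*Proof.* Fix $u_0,u_1\in U$, and put $\delta_j=\partial_x\partial_y\big(L_j(u_1;\cdot)-L_j(u_0;\cdot)\big)$. Suppose that one of these functions, say $\delta_1$, is not identically zero. Shrink $R$ so that $\delta_1$ has no zero. Put $\nu=r+1$, and consider grids $(x_1,\dots,x_\nu,y_1,\dots,y_\nu)$ in $R$.

*Choosing the grid.* For integers $n_{jil}$ and $\lambda\in\Lambda_0$, consider the relation
$$\sum_{j,i,l}n_{jil}\,L_j(\cdot\,;x_i,y_l)-\lambda\quad\text{is constant on }U.\tag{4}$$
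Each such relation defines a closed set of grids, and there are only countably many of these sets. The boundary of a closed set is nowhere dense. By Baire's theorem, we can fix a grid on none of the boundaries.

Any relation (4) that holds at this grid then holds in a neighborhood of it. Evaluate the relation at $u_1$ and $u_0$, subtract, and apply $\partial_{x_i}\partial_{y_i}$. This gives
$$\sum_jn_{jii}\,\delta_j(x_i,y_i)=0\qquad(i=1,\dots,\nu).\tag{5}$$

*Expanding the determinant.* The determinant of $[\Phi(u;x_i,y_l)]$ vanishes for all $u$. It is a sum of terms
$$\mathrm{sgn}(\rho)\prod_ic_{j_i}(x_i,y_{\rho(i)})\cdot\exp\sum_iL_{j_i}(u;x_i,y_{\rho(i)}),$$
indexed by a permutation $\rho$ and indices $j_1,\dots,j_\nu$. Give such a term the *degree* $d\in\mathbb R^\nu$, where $d_i=\delta_{j_i}(x_i,y_i)$ if $\rho(i)=i$, and $d_i=0$ otherwise.

If the exponents of two terms lie in the same coset of $\Lambda_0$, their difference gives a relation (4). By Eq. 5, the two terms have the same degree. Since $\Lambda$ is split, the terms of any given degree therefore sum to zero.

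Now take $d=(\delta_1(x_i,y_i))_{i\le\nu}$. At least one term has this degree. No coordinate of $d$ is zero, so every term of this degree has $\rho=\mathrm{id}$ and is positive. This is a contradiction. ∎

**Proof of Theorem 4.6.** Fix $a$ and $b\ne c$. Put $(x,y)=(w_b,w_c)$ and freeze the other coordinates. The normalizer $\prod_\alpha Z_\alpha(s,a)$ is common to all matchings. Hence, for each $s\in\Omega$, the function
$$J(w)\sum_{\pi\in G}\exp\sum_\alpha E_\alpha\big(s,a,(\pi z(w))_\alpha\big)\tag{6}$$
has rank at most $r$ in $(x,y)$.

In case (b), apply Lemmas A.5(1) and B.1 with $U=\Omega$. The conclusion for $\pi=\mathrm{id}$ is the claim.

In case (a), Eq. 6 equals $\Phi(\theta(s,a);x,y)$, where
$$\Phi(\theta;x,y)=\sum_\pi c_\pi(x,y)\,e^{\langle\theta,\tau_\pi(x,y)\rangle},\qquad\tau_\pi=\big(T_\alpha((\pi z(w))_\alpha)\big)_\alpha,\qquad c_\pi>0 .$$
Let $\Theta$ be the set of all parameter vectors $\theta$ for which $\Phi(\theta;\cdot)$ has rank at most $r$. It is the common zero set of a family of determinants, each analytic in $\theta$. By Lemma A.3, it is a countable union of connected analytic submanifolds.

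Fix $(x,y)$. By Lemmas A.5(2) and B.1, the function $\theta\mapsto\langle\theta,\partial_x\partial_y\tau_{\mathrm{id}}(x,y)\rangle$ is constant on each of these submanifolds. It thus takes countably many values on $\Theta$. Its composition with $s\mapsto\theta(s,a)\in\Theta$ is continuous on the connected set $\Omega$, and so is constant. This is the claim. ∎

## C The Theory of Rendered OOMDPs

### C.1 From Local to Global Identification

Viewing the states as a covering space of the unlabeled configurations is classical in the physics of identical particles (Leinaas & Myrheim, 1977). We compare two such coverings. Let
$$\mathcal E=\{(z,w)\in\Omega\times\tilde\Omega:\ g(z)=\tilde g(w)\}.$$
Near each of its points, $\mathcal E$ is the graph of a diffeomorphism $z(w)$. Let $Q(z,w)$ be its Jacobian with each column scaled to unit length.

**Lemma C.1.** *Suppose that $Q(z,w)$ is locally constant on $\mathcal E$, and let $Q$ be one of its values. Then $G=Q\tilde GQ^{-1}$. Moreover, there is a map $\psi$, applying one $C^2$ function with positive derivative per field, such that $H(w)=Q\psi(w)$ is a diffeomorphism $\tilde\Omega\to\Omega$ with $\tilde g=g\circ H$.*

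*Proof.* The finite groups $G$ and $\tilde G$ act freely on $\Omega$ and $\tilde\Omega$. Hence $g$ and $\tilde g$ are covering maps, and so are the projections of $\mathcal E$ to $\Omega$ and $\tilde\Omega$. The group $G\times\tilde G$ acts on $\mathcal E$, and the chain rule gives
$$Q(\pi z,\sigma w)=\pi\,Q(z,w)\,\sigma^{-1}.\tag{7}$$

Let $\mathcal E_0$ be a component of $\mathcal E$ on which $Q(z,w)=Q$. It projects onto both $\Omega$ and $\tilde\Omega$, because these are connected. If $(z,w)$ and $(\pi z,w)$ both lie in $\mathcal E_0$, then Eq. 7 gives $\pi Q=Q$, so $\pi=\mathrm{id}$. The same argument applies to the other projection. Thus $\mathcal E_0$ is the graph of a diffeomorphism $H:\tilde\Omega\to\Omega$, and $\tilde g=g\circ H$.

For $\sigma\in\tilde G$ and $w\in\tilde\Omega$, we have $H(\sigma w)=\pi H(w)$ for some $\pi\in G$. By Eq. 7, $\pi=Q\sigma Q^{-1}$. So $Q\tilde GQ^{-1}\subseteq G$, and the reverse inclusion follows in the same way from $H^{-1}$.

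The map $\psi=Q^{-1}H$ has a positive diagonal Jacobian. By mobility, its coordinate $b$ is constant on each slice $\{w_b=t\}$, and is therefore a function $\psi_b(w_b)$ defined on all of $\tilde I_b$. Since $\psi$ commutes with $\tilde G$, we have $\psi_{\sigma b}=\psi_b$. ∎

### C.2 Proof of Theorem 4.3

*Attributes.* Apply Theorem 4.6 to Eq. 2 with $r=|\tilde G|$. Write $\Delta\ell_\alpha=\ell_\alpha(\cdot\mid s,a)-\ell_\alpha(\cdot\mid\bar s,a)$. For $b\ne c$, the chain rule gives
$$\sum_\alpha\Big(\Delta\ell_\alpha'(z_\alpha)\,\partial_b\partial_cz_\alpha+\Delta\ell_\alpha''(z_\alpha)\,\partial_bz_\alpha\,\partial_cz_\alpha\Big)=0 .$$
By Assumption 4.2, $\partial_bz_\alpha\,\partial_cz_\alpha=0$ on a dense set, and hence everywhere. Each row of the invertible Jacobian thus has exactly one nonzero entry. So $Q(z,w)$ is a signed permutation matrix, and by continuity it is locally constant.

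Apply Lemma C.1 and put $h=H^{-1}$. Then $h(s)_{\beta\alpha}=\varphi_\alpha(s_\alpha)$, where $\beta$ is the permutation underlying $Q^{-1}$. The coordinate projections of $\Omega$ and $\tilde\Omega$ are surjective, so each $\varphi_\alpha$ is a diffeomorphism $I_\alpha\to\tilde I_{\beta\alpha}$. Taking absolute values of the entries in $G=Q\tilde GQ^{-1}$ gives $\beta G\beta^{-1}=\tilde G$. Finally, $h(\pi s)=\beta\pi\beta^{-1}h(s)$ gives $\varphi_{\pi\alpha}=\varphi_\alpha$.

*Fields, classes and objects.* These can be read off from the permutation group $G$ on $A$.

- The fields are the orbits, and the size of an orbit is the number of instances in its class.
- The fixed attributes form the background class.
- Two nontrivial orbits belong to the same class exactly when $G$ acts on them with the same kernel.
- If $N_k\ge3$, different points have different stabilizers in $\mathrm{Sym}(N_k)$. Two attributes of $C_k$ then belong to the same object exactly when they have the same stabilizer in $G$.

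The same descriptions hold for $\tilde G$, and conjugation by $\beta$ preserves them. ∎

### C.3 Proof of Theorem 4.5

Let $\mathrm{per}(x_1,\dots,x_N)$ denote the permanent of the matrix with columns $x_j\in\mathbb R^N$. The next lemma is a special case of the theorem of Marcus & May (1962). We include a short proof.

**Lemma C.2.** *Let $N\ge3$ and $c\neq0$. Suppose that invertible matrices $B_1,\dots,B_N$ satisfy $\mathrm{per}(B_1x_1,\dots,B_Nx_N)=c\,\mathrm{per}(x_1,\dots,x_N)$ identically. Then there is one permutation $\sigma$ such that $B_je_i$ is a multiple of $e_{\sigma(i)}$ for all $i,j$.*

*Proof.* The form $\mathrm{per}(x,y,\cdot,\dots,\cdot)$ vanishes identically exactly when $x_iy_l+x_ly_i=0$ for all $i\ne l$. These equations have a solution $y\ne0$ exactly when $x$ has at most two nonzero coordinates. Hence $B_1$ preserves the union of the coordinate planes, and so it permutes these planes.

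Since $N\ge3$, each axis is the intersection of two coordinate planes. So $B_1$ permutes the axes, and likewise every $B_j$ does. Finally, $\mathrm{per}(e_i,e_l,\cdot,\dots,\cdot)$ vanishes identically exactly when $i=l$. This forces $B_1$ and $B_2$, and similarly all the $B_j$, to induce the same permutation. ∎

Use $h$ to transport the competitor's dynamics to $S$, and call the result $q$. Because no class has exactly two instances, the objects correspond. The dynamics $q$ satisfy Eq. 1, and we must show that $q=p$ at clear states. Equation 2 becomes
$$\prod_k\mathrm{per}\big[p_{k,i}(z_{k,j})\big]_{i,j}=\prod_k\mathrm{per}\big[q_{k,i}(z_{k,j})\big]_{i,j}\qquad(z\in\Omega),\tag{8}$$
where both sides are conditioned on the same $(s,a)$.

*Step 1: the laws agree up to a relabeling.* Fix $a$, a state $s\in\Omega_a$ and a class. We drop the index $k$ and write $N=N_k$. Around any $z\in\Omega$, choose a box in $\Omega$, and let $D_j$ be its factor for instance $j$. Freezing the other classes in Eq. 8 gives
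$$\mathrm{per}[q_i(z_j)]=c\,\mathrm{per}[p_i(z_j)]\quad\text{on }\textstyle\prod_jD_j,\qquad c>0 .$$
If $N=1$, then $q_1$ and $p_1$ are proportional on $D_1$.

Suppose $N\ge3$. Since $s\in\Omega_a$, the vectors $(p_i(x))_i$ with $x\in D_j$ span $\mathbb R^N$ for every $j$. By multilinearity, the functions of $z_j$ obtained by freezing the other variables on the right span the $N$-dimensional space $\mathrm{span}\{p_i|_{D_j}\}$. On the left, these functions lie in $\mathrm{span}\{q_i|_{D_j}\}$. Therefore $(q_i)_i=B_j(p_i)_i$ on $D_j$, with $B_j$ invertible.

By multilinearity again, Lemma C.2 applies. It gives a permutation $\sigma$ such that $q_{\sigma(i)}/p_i$ is constant on $D_1$ for every $i$.

The $p_i$ are pairwise non-proportional on every open set. So $\sigma$ is uniquely determined and locally constant in $z$, and hence constant on $\Omega$. For both $N=1$ and $N\ge3$, the ratio $q_{\sigma(i)}/p_i$ is a product of positive functions, one for each field. By mobility, every value of a field occurs in some clear state. Each factor is thus locally constant on its whole interval, and so is constant. It equals 1, because it is a ratio of probability densities.

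Combining the classes, we obtain a unique $\sigma(s)\in G$ with
$$q_{\sigma(s)\alpha}(\cdot\mid s,a)=p_\alpha(\cdot\mid s,a)\qquad\text{for all }\alpha.\tag{9}$$

*Step 2: the relabeling is trivial.* By continuity, the set of $s\in\Omega_a$ with a given value of $\sigma(s)$ is closed in $\Omega_a$. These finitely many sets partition a connected set, so $\sigma(s)$ is a constant $\sigma$.

The set $\Omega_a$ is $G$-invariant. Equation 1 and the uniqueness in Eq. 9 give $\sigma(\pi s)=\pi\sigma(s)\pi^{-1}$. Hence $\sigma$ lies in the center of $G$, which is trivial because no $N_k$ equals 2. So $q=p$ on $\Omega_a$, and by density and continuity on $\Omega$.

Finally, $h$ is a bijection $\Omega\to\tilde\Omega$ that acts on each attribute separately. It therefore preserves which changes of a single variable alter which laws. As $\beta$ maps objects to objects, it also preserves local and global edges. ∎

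## D Gaussian Noise of Constant Variance

**Lemma D.1.** *Let $\gamma(x)$ and $\eta(y)$ be continuous curves in $\mathbb R^n$, defined on intervals. Suppose that*
$$R_1(x,y)\,e^{\langle\gamma(x),\eta(y)\rangle}=R_2(x,y),$$
*where $R_1,R_2$ are finite sums of products of univariate functions and $R_1$ has no zero. Then $\langle\gamma(x)-\gamma(x'),\eta(y)-\eta(y')\rangle=0$ for all $x,x',y,y'$.*

*Proof.* Write $R_j=\langle\xi_j(x),\zeta_j(y)\rangle$. Consider all triples $(\theta,\xi_1,\xi_2)$ such that
$$\langle\xi_1,\zeta_1(y)\rangle\,e^{\langle\theta,\eta(y)\rangle}=\langle\xi_2,\zeta_2(y)\rangle\qquad\text{for all }y.$$
By Lemma A.3, they form a countable union of connected analytic submanifolds. Let $U$ be one that contains a point $(\gamma(x),\xi_1(x),\xi_2(x))$.

No function $\langle\xi_1,\zeta_1(y)\rangle$ vanishes identically on $U$. Hence every $e^{\langle\theta,\eta(y)\rangle}$ lies in the field generated by the finitely many coordinate functions on $U$. By Theorem A.2, the functions $\langle\theta,\eta(y)\rangle$ span a finite-dimensional $\mathbb Q$-space modulo constants. So for any two values $\theta,\theta'$ taken on $U$, the continuous map $y\mapsto\langle\theta-\theta',\eta(y)\rangle$ takes countably many values, and is constant.

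It follows that, for fixed $y,y'$, the continuous map $x\mapsto\langle\gamma(x),\eta(y)-\eta(y')\rangle$ takes countably many values. It too is constant. ∎

**Proof of Theorem 4.7.**

*The change of coordinates is orthogonal.* Assumption 4.1(a) holds with $T_\alpha(t)=t$ and $\theta=\mu$. Theorem 4.6 gives $\langle\mu(s,a)-\mu(\bar s,a),\partial_b\partial_cz\rangle=0$ for $b\ne c$. The spanning hypothesis yields $\partial_b\partial_cz=0$. So $z(w)=\sum_b\gamma_b(w_b)$ on a box.

Fix $(s,a)$ and $b\ne c$, and freeze the other coordinates. Up to a constant, the left side of Eq. 2 is
$$\big|\det(\gamma_1',\dots,\gamma_n')\big|\cdot\sum_\pi e^{\langle\mu,\pi z(w)\rangle}\cdot e^{-|z(w)|^2/2}.$$
The determinant has constant sign and is bilinear in $\gamma_b'(w_b)$ and $\gamma_c'(w_c)$. Each term of the middle sum is a product of univariate functions. The last factor is $e^{-\langle\gamma_b(w_b),\gamma_c(w_c)\rangle}$ times such a product.

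Lemma D.1 therefore applies, and differentiation gives $\langle\gamma_b'(w_b),\gamma_c'(w_c)\rangle=0$ throughout the box. Thus $\gamma_b'(w_b)$ is orthogonal to $n-1$ fixed independent vectors as $w_b$ varies, and its direction is constant. So $Q(z,w)$ is orthogonal and locally constant. Lemma C.1 gives $\tilde g(w)=g(Q\psi(w))$ and $G=Q\tilde GQ^{-1}$.

*The classes agree.* As a representation of $G$,
$$\mathbb R^n=V_0\oplus\bigoplus_{k:N_k\ge2}V_k\otimes\mathbb R^{F_k}.$$
Here $V_0$ is the $m$-dimensional fixed space, and $V_k$ is the zero-sum subspace of $\mathbb R^{N_k}$. The $V_k$ with $N_k\ge2$ are nontrivial, absolutely irreducible and pairwise non-isomorphic.

The matrix $Q$ must match the fixed spaces and the isotypic components of the two models. Comparing dimensions and multiplicities matches the classes with several instances, with equal $N_k$ and $|F_k|$. Since the fixed spaces have equal dimension, the backgrounds also have equally many fields.

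The factor $\mathrm{Sym}(N_k)$ consists of the elements acting trivially on all other components. Its transpositions are its elements whose fixed space has codimension $|F_k|$. Conjugation by $Q$ therefore matches the factors and their transpositions. An automorphism of a symmetric group that preserves transpositions is inner. After renumbering the instances, $Q$ thus commutes with $G$.

By Schur's lemma, the orthogonal matrices commuting with $G$ are exactly those that act by an orthogonal map on $V_0$ and by $\mathrm{Id}\otimes Q_k$, with $Q_k$ orthogonal, on each other component. This is the stated group.

*Every such matrix occurs.* Such a $Q$ multiplies each difference $s_{k,i}-s_{k,j}$ by $Q_k$, so it preserves the set of collision-free states. The rendering $g\circ Q$ and the dynamics $\mathcal N(Q^{-1}\mu(Qw,a),\mathrm{Id})$ then define an observationally equivalent rendered OOMDP. ∎

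## E Weaknesses and Future Works

Our proofs use exact equality of the kernels. Unlikely matchings can contribute extremely small terms to Eq. 2, so finite-sample guarantees will need further ideas. We also assume continuous attributes, positive transition densities, a noiseless rendering, and a fixed number of instances.

Assumption 4.1 is not needed when the decoders are injective (Hyvärinen et al., 2019), and we do not know whether it can be dropped from Theorem 4.3. Our method does need some condition of this kind. The function $(1+\theta_1z_1)(1+\theta_2z_2)$ has rank at most three in every linear coordinate system, but its logarithm is generally not additive there. Characterizing the identifiable dynamics without any restriction on the energies remains open.
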